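# The Signal Threshold of Fixed Norm Penalties for Selecting Tensor Slices in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor models often select features along every mode by penalizing a norm of the coefficient. We determine, up to logarithmic factors, how well any norm can do this when the tensor is observed in standard Gaussian noise and the norm, including its tuning, is fixed before the data are seen. Consider a $d\times\cdots\times d$ tensor of fixed order $K\ge2$. Its support is a union of at most $s$ slices per mode, where $1\le s\le d/(16K)$, and its nonzero entries have magnitude at least $\mu$. For exact support recovery uniformly over this class, every norm needs $\mu^2$ of order $(d^{-1/2}+s/d)^{K-1}$, and we construct a norm that attains this order. A polynomial-time algorithm needs only the minimax order $d^{-(K-1)/2}$. Fixed norm penalties therefore lose a factor $(s/\sqrt d)^{K-1}$ once $s$ exceeds $\sqrt d$. The results extend to unequal dimensions. The lower bound assumes no decomposability, invariance or tractability of the norm.

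**Keywords** *latent F-1 norm; lower bounds; support recovery; tensors*

## 1 Introduction

In imaging and longitudinal studies, one observation is often an array indexed by location, signal type and time. An investigator wants to know which locations, which signals and which times matter. In a linear model, each of these questions asks for a set of slices of the coefficient tensor. A slice has many entries, so it can be found even when each entry is far below the noise level. Slices from different modes cross, however, and strong slices in one mode can make an irrelevant slice in another look active.

Chen et al. (2022) approached this problem with the latent F-1 norm. It splits a tensor into one component per mode and applies a group Lasso penalty to the slices of each component. Their Theorem 3 gives support recovery in an auxiliary problem, where one true component is observed separately up to a perturbation. This leaves two questions. Does such a guarantee survive when only the sum of the components is observed? If it does not, how much can be gained by choosing a better norm?

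With a single mode the slices are disjoint. Convex regularization for this case is studied by Raskutti et al. (2019), and the minimax theory of group selection by Butucea et al. (2023). For overlapping groups, Jenatton et al. (2011) and Obozinski et al. (2011) give recovery conditions for particular norms. The latter work, and Baldassarre et al. (2016), show that the latent group Lasso can select unintended groups. Closest to our question are Obozinski and Bach (2012) and El Halabi et al. (2018). They identify the structure lost by the tightest homogeneous convex relaxation of a combinatorial penalty, and the second paper shows that non-homogeneous relaxations can retain it. These results do not bound the signal strength needed by an arbitrary norm.

Lower bounds for whole families of penalties are known in other settings. They cover combinations of structure-inducing norms (Oymak et al., 2015), separable penalties under badly conditioned designs (Zhang et al., 2017), and convex penalties under random designs (Celentano and Montanari, 2022). The obstruction found here is already present under an orthogonal design.

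In this paper we find the signal threshold of the best fixed norm in the Gaussian sequence model. Table 1 summarizes the case of equal dimensions. When $s$ is proportional to $d$, every fixed norm needs entries within a logarithmic factor of the noise level. The ordinary Lasso, which ignores the slices, already succeeds at that scale.

**Table 1:** Order of $\mu^2$ needed for uniform exact recovery, up to powers of $\log d$, for fixed $K$ and $2\le s\le d/(16K)$.

| Method | Threshold | Result |
|---|---|---|
| Latent F-1 norm, any tuning | no finite value suffices | Proposition 2 |
| Best norm with nonrandom tuning | $(d^{-1/2}+s/d)^{K-1}$ | Theorems 1 and 2 |
| Best procedure, attained in polynomial time | $d^{-(K-1)/2}$ | Theorem 3 |

The lower bound rests on a resampling property. If a norm avoids false selections, then we may take any point of its dual ball, freeze a few slices, and replace the rest by fresh noise, with a good chance of staying in the ball. Repeating this operation forces the ball to contain noisy copies of a weak slice. The estimator maps all of them to zero.

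## 2 Method

This section sets up the selection problem and then constructs the norm used for the upper bound.

**Notations.** Tensors are indexed by $i\in[d_1]\times\cdots\times[d_K]$, where $K\ge2$. Put $N=\prod_kd_k$ and $N_k=N/d_k$. The $j$-th slice in mode $k$ is $F_{kj}=\{i:i_k=j\}$, and $Z_U$ is the restriction of $Z$ to an index set $U$. We write $\gamma$ for standard Gaussian measure, $\xi$ for a standard Gaussian array of the appropriate shape, and $g$ for a standard normal variable with distribution function $\Phi$. Positive constants $c,C$ depend only on $K$. We set $\Lambda=\log N$ and $L=\log(N/\delta)$, where $\delta\in(0,1/2)$.

### 2.1 Slice Selection with a Gaussian Tensor

Throughout the paper, $s_1,\dots,s_K$ are integers with
$$1\le s_k\le d_k/(16K).\tag{1}$$
A tuple $S=(S_1,\dots,S_K)$ of sets $S_k\subset[d_k]$ is *admissible* if $|S_k|\le s_k$ for all $k$. It is determined by the union $U(S)=\bigcup_k\bigcup_{j\in S_k}F_{kj}$. For $\mu>0$, let $\Theta(\mu)$ consist of the tensors $W$ whose support is $U(S)$ for an admissible $S$ and whose nonzero entries have magnitude at least $\mu$. In particular, $0\in\Theta(\mu)$. We observe
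$$Y=W+\xi.\tag{2}$$
This is equivalent to Gaussian regression with an orthogonal design and known variance. The *risk* of a support estimate $\hat U$ is $\sup_{W\in\Theta(\mu)}P(\hat U\ne\operatorname{supp}W)$.

A penalty $f$ gives the estimate $\hat U=\operatorname{supp}\hat W$, where
$$\hat W=\operatorname{prox}_f(Y)=\arg\min_V\ \tfrac12\|Y-V\|_F^2+f(V).\tag{3}$$
Tuning parameters are absorbed into $f$. A *fixed norm* is any nonrandom norm. It may depend on the $d_k$, the $s_k$, $\mu$ and $\delta$. If $\mathcal C$ is its dual unit ball and $\Pi_{\mathcal C}$ denotes Euclidean projection, then $\hat W=Y-\Pi_{\mathcal C}(Y)$. Thus $\hat W=0$ exactly when $Y\in\mathcal C$.

The two rates to be compared are
$$\rho_0=\max_k\prod_{l\ne k}\frac1{\sqrt{d_l}},\qquad \rho_1=\max_k\prod_{l\ne k}\Big(\frac1{\sqrt{d_l}}+\frac{s_l}{d_l}\Big).$$

### 2.2 The Proposed Norm

The dual ball of the latent F-1 norm constrains only whole slices. We also constrain their intersections, which limits how much one slice can contribute to another.

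For $I\subsetneq[K]$, a *box of type $I$* is a product $A=\prod_lA_l$ such that $|A_l|=1$ for $l\notin I$, and $A_l$ omits at most $(K+1-|I|)s_l$ elements of $[d_l]$ for $l\in I$. Set $\kappa=E|g|$ and $t=\{2\log(2^{K+1}N/\delta)\}^{1/2}$. For a box $A$ of type $I$, define
$$\Delta_I=t\prod_{l\in I}(\sqrt{d_l}+4Ks_l),\qquad h_A(Z)=\frac1{4\Delta_I}\sum_{i\in A}(|Z_i|-\kappa).$$
A family $\mathcal G$ of boxes inside $F_{kj}$ is a *witness* for $F_{kj}$ if every admissible $S$ with $\bigcup\mathcal G\subset U(S)$ has $j\in S_k$. A witness is nonempty. Consider the constraints
$$h_A(Z)\le1\quad\text{for every box }A,\tag{4}$$
$$\sum_{A\in\mathcal G}\{h_A(Z)-1\}+\frac{\sum_{i\in F}|Z_i|}{4N(\kappa+4t)}\le-\frac14\quad\text{for every slice }F\text{ and witness }\mathcal G\text{ for }F.\tag{5}$$
They hold strictly at $Z=0$, and (4) for single entries gives $|Z_i|\le\kappa+4t$. They therefore define a symmetric polytope with $0$ in its interior. Let $f_\star$ be the norm with this dual ball.

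The constraints (5) are modeled on the cover inequalities of integer programming (Balas, 1975). Their purpose is to make the estimate nonzero on the whole of a selected slice. We make no claim that $f_\star$ is efficiently computable.

## 3 Threshold Analysis

In this section we prove bounds for norm penalties that agree up to logarithmic factors. We first turn control of false selections into a property of every point of the dual ball.

**Lemma 1.** *Suppose a fixed norm satisfies $P(\operatorname{supp}\hat W\subset\operatorname{supp}W)\ge3/4$ for all $W\in\Theta(\mu)$. Then, for every $U=U(S)$ with $S$ admissible,*
$$P\{(z_U,\xi_{U^c})\in\mathcal C\}\ge3/4\quad\text{for all }z\in\mathcal C.\tag{6}$$

To iterate this property, consider arrays indexed by $[d_1]\times\cdots\times[d_r]\times J$, where $0\le r<K$ and $J$ is a nonempty finite set. Call a nonempty compact convex set $\mathcal B$ of such arrays *$r$-stable* if (6) holds for $\mathcal B$ whenever $U$ is a union of at most $s_l$ slices from each mode $l\le r$. Taking $U=\emptyset$ gives $\gamma(\mathcal B)\ge3/4$. The next lemma shows that a stable set must also accommodate noise of larger variance.

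**Lemma 2.** *There are constants $c_r\in(0,1)$, depending only on $r$, such that every $r$-stable set satisfies*
$$P\{(1+\varepsilon)\xi\in\mathcal B\}\ge\frac7{10}\quad\text{for }\ 0\le\varepsilon\le\varepsilon_r:=\frac{c_r}{\sqrt{|J|}}\prod_{l\le r}\frac{s_l}{d_l\Lambda^{3/2}}.$$

The extra variance can be exchanged for a deterministic signal. This gives the main result.

**Theorem 1.** *Assume (1) and $\mu^2\le c\,\rho_1\Lambda^{-3(K-1)/2}$. For every fixed norm, at least one of the following holds.*

*(a) Some $W\in\Theta(\mu)$ has $P(\operatorname{supp}\hat W\subset\operatorname{supp}W)<3/4$.*

*(b) Some $W\in\Theta(\mu)$ whose support is one slice has $P(\hat W=0)\ge3/10$.*

*In particular, every fixed norm has risk greater than $1/4$.*

**Theorem 2.** *Assume (1). If $\min(\mu,\mu^2)\ge C\rho_1\sqrt L$, then the norm $f_\star$ has risk at most $\delta$.*

All proofs are given in the Appendix.

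**Remark 1.** Theorem 1 transfers to a penalized quadratic inference function $Q_m$ under the usual local expansion with identity information. Fix the dimensions. With $m$ subjects, let the true coefficient be $W/\sqrt m$, and let $\hat V_m$ minimize $\ell_m(V)+f(V)$, where $\ell_m(V)=Q_m(V/\sqrt m)/2$. Assume that $\hat V_m=O_p(1)$ and that $\nabla\ell_m(V)=V-Y_m+o_p(1)$ uniformly on compact sets, with $Y_m$ converging in law to (2). The first-order condition gives $\hat V_m=\operatorname{prox}_f(Y_m+o_p(1))$. The event in (a) is closed in $Y$, and the event in (b) differs from the interior of $\mathcal C$ by a null set. By the portmanteau theorem, the probability in (a) has upper limit below $3/4$, or the probability in (b) has lower limit at least $3/10$.

## 4 Algorithm

In this section we show that the loss in Theorem 1 is neither information-theoretic nor computational. We then return to the latent F-1 norm.

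### 4.1 Selection Algorithm

The algorithm first finds a large subtensor that contains only noise, and then tests each slice on the indices of that subtensor. Its first step adapts the filtering idea from robust estimation (see Diakonikolas and Kane, 2023). It requires neither $\mu$ nor the $s_k$.

Draw two fresh standard Gaussian tensors. To $Y$ and these two tensors, apply an orthogonal $3\times3$ matrix whose first column is $(1,1,1)^\top/\sqrt3$. This produces independent tensors $Y^{(1)},Y^{(2)},Y^{(3)}$, each distributed as $W/\sqrt3+\xi$. Put
$$X^{(a)}_i=|Y^{(a)}_i|-\kappa,\qquad \tau=\rho_0\sqrt{2KL},\qquad M=5K2^K.$$
For weights $w=(w_{kj})$ and a tensor $X$, write $T_X(w)=N^{-1}\sum_iX_i\prod_kw_{k,i_k}$.

**Algorithm 1** Search for the active slices.

**Input:** $Y$, $\delta$. **Output:** $\hat S=(\hat S_1,\dots,\hat S_K)$.

1. Set all $w_{kj}=1$. While $T_{X^{(1)}}(w)>4K\tau$, compute
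$$u_{kj}=N_k^{-1}\sum_{i\in F_{kj}}X_i^{(1)}\prod_{l\ne k}w_{l,i_l},\qquad u_*=\max\{u_{kj}:w_{kj}>0\},$$
and multiply every positive $w_{kj}$ by $1-\max(u_{kj},0)/u_*$.
2. Let $A_k=\{j:w_{kj}\ge1/2\}$ and $A=\prod_kA_k$. Let $A_k'$ consist of those $j\in A_k$ with $N_k^{-1}\sum_{i\in F_{kj}\cap A}X_i^{(2)}\le(4M+1)\tau$.
3. Put $j\in[d_k]$ in $\hat S_k$ if the sum of $X_i^{(3)}$ over $\{i\in F_{kj}:i_l\in A_l'\text{ for all }l\ne k\}$ exceeds $N_k\tau$.

Each pass through Step 1 has $u_*>0$ and sets a positive weight to zero. For fixed $K$, the algorithm therefore uses $O(N\sum_kd_k)$ arithmetic operations.

### 4.2 Recovery Analysis

**Theorem 3.** *Assume (1). If $\min(\mu,\mu^2)\ge C\rho_0\sqrt L$, then $U(\hat S)$ has risk at most $\delta$. If $\mu^2\le\rho_0$, then every procedure has risk greater than $1/4$.*

The second assertion is the classical chi-squared bound (Ingster and Suslina, 2003), included for comparison. The next result shows that Theorem 1 cannot be extended from norms to all convex penalties.

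**Proposition 1.** *Assume (1) and $\min(\mu,\mu^2)\ge C\rho_0\sqrt L$. There is a nonrandom closed proper convex function $f$, depending on $\mu$, for which (3) has risk at most $\delta$.*

The estimate in this construction is bounded, so it is suited to selection and not to estimating large coefficients.

### 4.3 Group Support: The Latent F-1 Norm

The penalty of Chen et al. (2022) is
$$f_\lambda(W)=\inf_{W^{(1)}+\dots+W^{(K)}=W}\ \sum_k\lambda_k\sum_j\|W^{(k)}_{F_{kj}}\|_F.$$
For this family, recovery can fail even if $\lambda$ is chosen with knowledge of both the data and the truth. The example is in the spirit of those of Obozinski et al. (2011).

**Proposition 2.** *Assume (1) and $s_1\ge2$. For every $\mu>0$ there is a $W\in\Theta(\mu)$, supported on three slices, such that with probability at least $1-\delta$ no $\lambda\in[0,\infty)^K$ gives $\operatorname{supp}\operatorname{prox}_{f_\lambda}(Y)=\operatorname{supp}W$.*

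Thus Theorem 3 of Chen et al. (2022) does not extend to the coupled problem under a minimum signal condition alone.

## 5 Conclusion

For selecting crossing slices in Gaussian noise under (1), the threshold for $\mu^2$ is $\rho_1$ for the best fixed norm and $\rho_0$ for the best procedure, up to logarithmic factors. With equal dimensions, the two separate at $s\asymp\sqrt d$. Better norm design can repair the failure of the latent F-1 norm, but it cannot close this gap.

We have not determined the exact logarithmic factors, or whether an efficiently computable norm attains $\rho_1$. Theorem 1 also does not cover data-dependent tuning or weights, or thresholding after the fit. Whether a data-dependent multiple of a single norm can attain $\rho_0$ remains open.

## Appendix

We use the following published results.

- **Prékopa (1973).** Marginals of log-concave functions are log-concave.
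- **Ehrhard (1983).** For convex bodies $A,B$ and $\theta\in[0,1]$,
$$\Phi^{-1}\big(\gamma((1-\theta)A+\theta B)\big)\ge(1-\theta)\Phi^{-1}(\gamma(A))+\theta\Phi^{-1}(\gamma(B)).$$
- **Banaszczyk (1998).** If a convex body has Gaussian measure at least $1/2$ and $v_1,\dots,v_n$ have Euclidean length at most $1/5$, then the body contains $\sum_i\sigma_iv_i$ for some signs $\sigma_i\in\{-1,1\}$.
- **Moreau (1965).** A 1-Lipschitz gradient of a convex function is the proximal map of a closed proper convex function.
- **Gaussian concentration** (see Boucheron et al., 2013). If $G$ is $b$-Lipschitz, then $P\{G(\xi)-EG(\xi)\ge x\}\le e^{-x^2/(2b^2)}$ for $x\ge0$.

We also write $\psi(x)=E|x+g|-\kappa$. This function is even and $\psi'(x)=2\Phi(x)-1$. Hence it increases on $[0,\infty)$ and satisfies $\psi(x)\ge c\min(x,x^2)$ there.

**Proof of Lemma 1.** For $U=\emptyset$, apply the hypothesis to $W=0$. Otherwise let $\mathcal D=\{z_U:z\in\mathcal C\}$ and $G(v)=P\{(v,\xi_{U^c})\in\mathcal C\}$.

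Suppose $W$ and $\hat W$ both vanish off $U$, and put $Z=\Pi_{\mathcal C}(Y)$. Then $Z_{U^c}=\xi_{U^c}$. The variational inequality for the projection becomes $\langle Y_U-Z_U,v-Z_U\rangle\le0$ for all $v\in\mathcal D$, so $Z_U=\Pi_{\mathcal D}(Y_U)$.

Almost every $u\in\mathbb R^U$ has no zero coordinate and is a point of differentiability of the support function of $\mathcal D$. For such $u$, the functional $\langle u,\cdot\rangle$ has a unique maximizer $v(u)$ on $\mathcal D$. For all large integers $n$, the tensor $nu$, extended by zero, belongs to $\Theta(\mu)$. Hence the events
$$E_n=\{(\Pi_{\mathcal D}(nu+\xi_U),\xi_{U^c})\in\mathcal C\}$$
have probability at least $3/4$, and so does $\limsup_nE_n$. The point $\Pi_{\mathcal D}(nu+\xi_U)$ maximizes $\langle u,v\rangle+(\langle\xi_U,v\rangle-\|v\|_F^2/2)/n$ over the compact set $\mathcal D$. It therefore converges to $v(u)$. Since $\mathcal C$ is closed, $G(v(u))\ge3/4$.

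The set $\{G\ge3/4\}\subset\mathcal D$ is closed by the same argument with $\limsup$, and convex by Prékopa's theorem. It contains $v(u)$ for a dense set of $u$, so it has the same support function as $\mathcal D$. Thus it equals $\mathcal D$. □

**Proof of Lemma 2.** A stable set $\mathcal B$ has Gaussian measure above $1/2$, so it is a convex body containing $0$. Thus $H(x)=\Phi^{-1}(P\{(1+x)\xi\in\mathcal B\})$ is nonincreasing for $x\ge0$. For $\varepsilon,\theta\in[0,1]$ we have $1-\theta+\theta/(1+\varepsilon)\le(1+\theta\varepsilon/2)^{-1}$. Ehrhard's inequality for $\mathcal B$ and $\mathcal B/(1+\varepsilon)$ then gives
$$H(\theta\varepsilon/2)\ge(1-\theta)H(0)+\theta H(\varepsilon).\tag{7}$$

We use induction on $r$. For $r=0$, the Kullback–Leibler divergence of the law of $(1+\varepsilon)\xi$ from that of $\xi$ is
$$|J|\{\varepsilon+\varepsilon^2/2-\log(1+\varepsilon)\}\le|J|\varepsilon^2.$$
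Pinsker's inequality proves the claim with $c_0=1/20$.

Now let $r\ge1$. Write $d=d_r$, $s=s_r$ and $\eta=\varepsilon_{r-1}/(2\Lambda)$. Call the slices in mode $r$ *layers*, and fix a set $R$ of $s$ layers.

*Step 1: inflating one layer.* Call an assignment of values to some layers *feasible* if it extends to a point of $\mathcal B$. Let $z$ be feasible on $T\subsetneq R$, and put $n=|R\setminus T|$. For $j\in R\setminus T$, let $\mathcal B_j$ be the set of values $x$ on layer $j$ for which $(z,x)$ is feasible. This set is nonempty, compact and convex.

It is also $(r-1)$-stable. To see this, take $x\in\mathcal B_j$ and extend $(z,x)$ to a point of $\mathcal B$. Freeze the layers in $T$ and any allowed slices in the first $r-1$ modes, and resample everything else. With probability at least $3/4$ the result lies in $\mathcal B$, in which case its layer $j$ lies in $\mathcal B_j$.

If we freeze only $T$, independence of the layers gives $\prod_{j\in R\setminus T}\gamma(\mathcal B_j)\ge3/4$. So some $j$ satisfies
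$$\gamma(\mathcal B_j)\ge(3/4)^{1/n}\ge1-1/(3n).$$
Let $x_n=\Phi^{-1}(1-1/(3n))$, and note that $0\le x_n\le\sqrt{2\Lambda}$. Apply (7) to $\mathcal B_j$ with $\varepsilon=\varepsilon_{r-1}$ and $\theta=1/\Lambda$. By the induction hypothesis,
$$P\{(1+\eta)\xi\in\mathcal B_j\}\ge\Phi((1-1/\Lambda)x_n).$$
The normal hazard rate is at most $1+x$ for $x\ge0$, so
$$1-\Phi((1-1/\Lambda)x_n)\le\frac{e^{x_n(1+x_n)/\Lambda}}{3n}\le\frac{e^3}{3n}\le\frac7n.$$
Consequently, for this $j$,
$$P\{(1+\eta)\xi\in\mathcal B_j\}\ge\max(1/2,\,1-7/n)\ge e^{-14/n}.\tag{8}$$

*Step 2: inflating $s$ layers.* Starting from any feasible $z$ on $T$, fill the $n$ remaining layers of $R$ with independent $N(0,(1+\eta)^2)$ entries. The result is feasible with probability at least $\exp(-14\sum_{a=1}^n1/a)$. This follows by induction on $n$, conditioning first on the layer $j$ in (8).

Take $T=\emptyset$, and then use stability to fill the layers outside $R$ with standard noise. A Gaussian array with standard deviation $1+\eta$ on $R$ and $1$ elsewhere thus lies in $\mathcal B$ with probability at least
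$$\tfrac34e^{-14(1+\log s)}\ge e^{-15\Lambda}.\tag{9}$$

*Step 3: spreading the inflation over all layers.* Define
$$q(x)=\Phi^{-1}\big(\gamma(\sqrt2\,\mathcal B-x)\big).$$
This function is finite, and it is concave by Ehrhard's inequality. It is 1-Lipschitz, because the Neyman–Pearson lemma gives $\gamma(A-v)\le\Phi(\Phi^{-1}(\gamma(A))+\|v\|_F)$ for every measurable $A$.

For $a\in[1,2]^d$, let $a\circ\xi$ be $\xi$ with layer $j$ multiplied by $a_j$. Put
$$\Psi(a)=Eq(a\circ\xi),\qquad p(a)=E\Phi(q(a\circ\xi)).$$
Then $\Psi$ is concave. Moreover, $p(a)$ is the probability that $\mathcal B$ contains a centered Gaussian array with independent entries of variance $(1+a_j^2)/2$ on layer $j$. We claim that
$$\Psi(a)\ge-\sqrt{10\log(1/p(a))},\qquad p(a)\ge\tfrac12\Phi(\Psi(a)-3).\tag{10}$$
For the first bound, write $p(a)=P\{g+q(a\circ\xi)\ge0\}$ with $g$ independent of $\xi$. The random variable here is a $\sqrt5$-Lipschitz function of $(g,\xi)$ with mean $\Psi(a)$, so concentration applies. For the second bound, $q(a\circ\xi)$ is 2-Lipschitz in $\xi$, and hence exceeds $\Psi(a)-3$ with probability at least $1/2$.

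Choose $\alpha>0$ with $\{1+(1+\alpha)^2\}/2=(1+\eta)^2$. Then $\eta\le\alpha\le2\eta\le1$. By (9) and (10), $\Psi(\mathbf 1+\alpha\mathbf 1_R)\ge-13\sqrt\Lambda$ for every $R$ of size $s$. Averaging over $R$ gives
$$\Psi((1+\alpha s/d)\mathbf 1)\ge-13\sqrt\Lambda.$$
Also $\Psi(\mathbf 1)\ge-2$, since $p(\mathbf 1)\ge3/4$. With $\beta=\alpha s/(d\sqrt\Lambda)$, concavity yields $\Psi((1+\beta)\mathbf 1)\ge-15$. The standard deviation corresponding to $(1+\beta)\mathbf 1$ is at least $1+\beta/2$. By (10) and monotonicity,
$$P\{(1+\beta/2)\xi\in\mathcal B\}\ge\Phi(-18)/2.$$
Finally, $H(0)\ge\Phi^{-1}(3/4)$. So (7), with a small absolute constant $\theta_0$, gives $H(\theta_0\beta/4)\ge\Phi^{-1}(7/10)$. Since $\beta\ge\varepsilon_{r-1}s/(2d\Lambda^{3/2})$, we may take $c_r=\theta_0c_{r-1}/8$. □

**Proof of Theorem 1.** Suppose (a) fails, so that Lemma 1 applies. Choose $k$ attaining the maximum in $\rho_1$, fix a slice $F$ in mode $k$, and let $\mathcal B=\{z_F:z\in\mathcal C\}$.

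Relabel the modes so that those $l\ne k$ with $s_l>\sqrt{d_l}$ are $1,\dots,r$. Merge the other modes of $F$ into one index set $J$, taking $|J|=1$ if there are none. Restricting (6) to $F$ shows that $\mathcal B$ is $r$-stable, and
$$\varepsilon_r\ge c_r2^{-(K-1)}\rho_1\Lambda^{-3(K-1)/2}.$$
Put $\nu=\sqrt{\varepsilon_r}$. Since $\sqrt{1+\nu^2}\le1+\varepsilon_r$, Lemma 2 gives $P(\nu\xi'+\xi\in\mathcal B)\ge7/10$, where $\xi'$ is an independent copy of $\xi$. Consider
$$\mathcal K=\{w\in\mathbb R^F:P(\nu w+\xi\in\mathcal B)\ge2/5\}.$$
This set is compact, and convex by Prékopa's theorem. From $7/10\le\gamma(\mathcal K)+\tfrac25(1-\gamma(\mathcal K))$ we get $\gamma(\mathcal K)\ge1/2$. Banaszczyk's theorem, applied to the coordinate vectors divided by 5, gives a sign array $\sigma$ with $\sigma/5\in\mathcal K$.

Let $W=\nu\sigma/5$ on $F$ and $W=0$ elsewhere. If the constant $c$ in the theorem is small enough, then $\mu\le\nu/5$ and $W\in\Theta(\mu)$. We have $Y_F\in\mathcal B$ with probability at least $2/5$. Given any such value of $Y_F$, (6) with $U=F$ shows that $Y\in\mathcal C$ with probability at least $3/4$. Hence $P(\hat W=0)\ge3/10$. □

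**Proof of Theorem 2.** Let $\operatorname{supp}W=U=U(S)$ and $\zeta_i=|Y_i|-E|Y_i|$. A *flat* is a box whose factors are singletons or full index sets. There are at most $2^KN$ flats. By concentration, with probability at least $1-\delta$, every flat $G$ satisfies $|\sum_{i\in G}\zeta_i|\le t\sqrt{|G|}$ and every $Y_i$ is nonzero. We work on this event.

Let $A$ be a product set whose factors are singletons outside $I\subsetneq[K]$ and omit at most $4Ks_l$ indices for $l\in I$. Writing $\mathbf 1_{A_l}=\mathbf 1_{[d_l]}-\sum_{j\notin A_l}\mathbf 1_{\{j\}}$ for $l\in I$ expresses $\mathbf 1_A$ as a signed sum of indicators of flats. This gives
$$\Big|\sum_{i\in A}\zeta_i\Big|\le\Delta_I.\tag{11}$$

*No false selections.* We use a primal–dual witness argument (Wainwright, 2009). By (1), a box lies in $U$ exactly when one of its singleton factors lies in the corresponding $S_l$. Call a constraint in (4) or (5) *internal* if its box or slice, respectively, lies in $U$. Let $Z$ be the projection of $Y$ onto the set defined by the internal constraints alone. These involve only coordinates in $U$, so $Z=Y=\xi$ off $U$.

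Let $A\not\subset U$ be a box of type $I$. Its singleton factors avoid $S$, so $A\setminus U$ is a product set to which (11) applies. Partition $A\cap U$ according to the first $l\in I$ with $i_l\in S_l$ and the value of $i_l$. For each $l$, this gives at most $s_l$ boxes of type $I\setminus\{l\}$, all contained in $U$. Therefore
$$\sum_{i\in A}(|Z_i|-\kappa)\le\Delta_I+\sum_{l\in I}4s_l\Delta_{I\setminus\{l\}}\le2\Delta_I,$$
that is, $h_A(Z)\le1/2$. So all of (4) holds, and $|Z_i|\le\kappa+4t$ for all $i$.

If a slice $F$ is not contained in $U$, then every witness for $F$ includes a box not contained in $U$. The left side of (5) is then at most $-1/2+1/4$. Hence $Z$ satisfies every constraint and is the projection of $Y$ onto the full dual ball. It follows that $\hat W=Y-Z$ vanishes off $U$.

*No omissions.* Each internal constraint bounds a nonnegative combination of the $|Z_i|$ and holds strictly at zero. By the Karush–Kuhn–Tucker conditions, $Z_i$ is obtained by soft thresholding $Y_i$ at a level $b_i\ge0$. Here $b_i$ is the sum, over the internal constraints, of the multiplier times the coefficient of $|Z_i|$. Thus $\hat W_i\ne0$ exactly when $b_i>0$.

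Suppose $b_i=0$ at some entry of $F=F_{kj}$, where $j\in S_k$. Every constraint (5) for $F$ has positive coefficients on all of $F$, so all of these constraints have multiplier zero. Let $\mathcal G$ be the family of boxes $A\subset F$ with $h_A(Z)=1$. If $\mathcal G$ were a witness, (5) would be violated. So there is an admissible $S'$ with $j\notin S_k'$ and $\bigcup\mathcal G\subset U(S')$. Put
$$A^\circ=\{i\in F:i_l\notin S_l\cup S_l'\text{ for all }l\ne k\}.$$
This is a box of type $I=[K]\setminus\{k\}$, and it is disjoint from $U(S')$.

The only slice of $S$ that meets $A^\circ$ is $F$. Any box in $U$ that meets $A^\circ$ must therefore lie in $F$. Such a box cannot belong to $\mathcal G$, so its multiplier is zero. Hence $b_i=0$ and $Z_i=Y_i$ throughout $A^\circ$. Now (4) and (11) give $\psi(\mu)|A^\circ|\le5\Delta_I$. But $|A^\circ|\ge2^{-(K-1)}N_k$ and $\Delta_I\le(4K)^{K-1}t\rho_1N_k$, so
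$$\psi(\mu)\le5(8K)^{K-1}t\rho_1.$$
Since $t=O(\sqrt L)$ for fixed $K$, this contradicts the assumption on $\mu$ when $C$ is large. □

**Proof of Theorem 3.** Let $S$ be the true tuple and $\theta=EX^{(1)}$. Then $\theta_i=0$ off $U(S)$, and $\theta_i\ge\psi(\mu/\sqrt3)$ on $U(S)$. For large $C$,
$$2^{-K}\psi(\mu/\sqrt3)>(4M+2)\tau.\tag{12}$$
The form $T_{X^{(1)}-\theta}(v)$ is multilinear, so its extrema over weights in $[0,1]$ occur at weights in $\{0,1\}$. Since $N\tau^2/2=KL\max_kd_k$, concentration gives
$$\sup_v|T_{X^{(1)}}(v)-T_\theta(v)|\le\tau\tag{13}$$
except with probability $2^{1+\sum_kd_k}e^{-N\tau^2/2}\le\delta/3$.

The index sets in Steps 2 and 3 are independent of the copy being summed. In each of these steps, all sums normalized by $N_k$ lie within $\tau$ of their conditional means, except with probability $2Ne^{-KL}\le\delta/3$. Assume that all three good events occur.

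Assign the mass $w_{kj}/d_k$ to slice $F_{kj}$. During a pass through Step 1, $T_\theta(w)\ge3K\tau$. Apply (13) with the mode-$k$ weights restricted to $\{j:u_{kj}>0\}$. Since $\theta\ge0$, the mass removed from mode $k$ is at most $(T_\theta(w)+\tau)/u_*$.

Next apply (13) with the mode-$k$ weights restricted to $S_k$, and sum over $k$. Since the true slices cover the support of $\theta$, the mass removed from them is at least $(T_\theta(w)-K\tau)/u_*$. The first quantity is at most twice the second. Over all passes, each mode therefore loses mass at most $2\sum_ls_l/d_l\le1/8$, and so $|A_k|\ge3d_k/4$.

At termination $T_\theta(w)\le5K\tau$, which gives $N^{-1}\sum_{i\in A}\theta_i\le M\tau$. An index discarded in Step 2 has conditional mean above $4M\tau$. By Markov's inequality, at most $d_k/4$ indices are discarded in mode $k$. By (12), every index in $A_k\cap S_k$ is discarded. Hence $|A_k'|\ge d_k/2$ and $A_k'\cap S_k=\emptyset$. In Step 3, the normalized sum has conditional mean zero for $j\notin S_k$, and conditional mean above $2\tau$ for $j\in S_k$. Thus $\hat S=S$.

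For the lower bound, compare $W=0$ with independent random signs $\pm\mu$ on a slice of size $\rho_0^{-2}$. If $\mu^2\le\rho_0$, the chi-squared divergence of the mixture from the null law is
$$(\cosh\mu^2)^{1/\rho_0^2}-1\le e^{1/2}-1<1.$$
The total variation distance is then below $1/2$, so the risk exceeds $1/4$. □

**Proof of Proposition 1.** Let $\chi(y)=\sqrt{1+y^2}$ and $b=E\chi(\mu+g)-E\chi(g)$. The function $x\mapsto E\chi(x+g)$ is even and has positive second derivative, so $b\ge c\min(\mu,\mu^2)$. For admissible $S$, define the convex function
$$V_S(y)=\sum_{i\in U(S)}\{\chi(y_i)-E\chi(g)-b/2\}.$$
Let $S$ be the true tuple, and let $S'$ differ from it in $n\ge1$ slices. For each differing slice, take the entries whose other coordinates avoid $S_l\cup S_l'$. These sets are disjoint and lie in the symmetric difference $D$ of $U(S)$ and $U(S')$. Hence $|D|\ge2^{-K}n\rho_0^{-2}$.

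The variable $V_S(Y)-V_{S'}(Y)$ has mean at least $b|D|/2$ and is $\sqrt{|D|}$-Lipschitz in $\xi$. For large $C$, it is below $b/4$ with probability at most $e^{-b^2|D|/32}\le(\delta/(2N))^n$. There are at most $N^n$ such $S'$. So, with probability at least $1-\delta$, the true score exceeds every other score by at least $b/4$.

Now define the convex function
$$\Omega(y)=\max_\pi\Big\{\sum_{S'}\pi_{S'}V_{S'}(y)-\frac b8\|\pi\|_2^2\Big\},$$
where $\pi$ ranges over probability vectors on admissible tuples. The maximizer $\pi(y)$ is the projection of $(4V_{S'}(y)/b)_{S'}$ onto the simplex, and $\nabla\Omega=\sum_{S'}\pi_{S'}\nabla V_{S'}$. All factors in this sum are bounded and Lipschitz, so $\nabla\Omega$ is Lipschitz. By Moreau's theorem, a positive multiple of $\nabla\Omega$ is a proximal map. On the event above, $\pi(Y)$ is the point mass at $S$. Then $\nabla\Omega(Y)=\nabla V_S(Y)$, whose support is almost surely $U(S)$. □

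**Proof of Proposition 2.** Take $S_1=\{1,2\}$, $S_2=\{1\}$, and all other $S_k$ empty. Set $W=\mu$ on $U(S)$, except for three spikes. Their first two indices are $(1,2)$, $(2,2)$ and $(3,1)$, and their remaining indices equal 1. Each spike lies in exactly one true slice. Choose the spikes so large that, with probability at least $1-\delta$, each carries at least $3/4$ of $\|Y_F\|_F^2$ in its true slice $F$. Almost surely, every $Y_i$ is nonzero.

If some $\lambda_k=0$, the penalty vanishes and $\hat W=Y$ has full support. Otherwise the dual ball is $\{Z:\|Z_{F_{kj}}\|_F\le\lambda_k\text{ for all }k,j\}$. The projection of $Y$ onto it has the form
$$Z_i=\frac{Y_i}{1+\sum_{F\ni i}\nu_F},$$
where $\nu_F\ge0$, and the constraint for $F$ is tight if $\nu_F>0$. The support of $\hat W=Y-Z$ is the union of the slices with $\nu_F>0$.

If this support is $U(S)$, then those slices are exactly the three true ones. Each spike has the smallest denominator in its true slice, so it carries at least $3/4$ of $\|Z_F\|_F^2$. The first two spikes lie in $F_{22}$, which gives $\lambda_2^2\ge\tfrac32\lambda_1^2$. The third lies in $F_{13}$, which gives $\lambda_1^2\ge\tfrac34\lambda_2^2$. These inequalities are incompatible. □
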